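# Optimal Group Fairness with Uncertain Sensitive Attributes in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that must be certified fair from few labeled sensitive attributes loses accuracy. For Gaussian data, Shah et al. (2023) obtain such a certificate from a robust quadratically constrained quadratic program (QCQP) whose uncertainty set covers the unknown correlation vector. We determine the best accuracy that any method can certify with confidence $1-\delta$ from $n$ labels in dimension $d$. It is the value of a two-dimensional robust QCQP with an explicit, shrunken center and a radius of order $\sqrt{\log(1/\delta)/n}$. Our upper and lower bounds hold for every $d\ge2$, including $d\gg n$, and differ only in the constant multiplying this radius. The optimal method uses a ball around a ridge estimate, and this ball need not contain the true vector. It reduces the dimension-dependent loss from order $\sqrt{d/n}$ to order $d/n$, attains the exact fairness–accuracy frontier when $d/n$ converges, and achieves free fairness with a number of labels independent of $d$.

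## 1 Introduction

Fair learning minimizes a prediction loss subject to a bound $\varepsilon$ on a fairness loss. The fairness loss depends on a sensitive attribute, which is often recorded for only a few individuals. A learner that must meet the bound with high probability therefore needs a safety margin.

Shah et al. (2023) analyze this problem for Gaussian data. The fairness loss is then determined by the vector $b\in\mathbb R^d$ of correlations between the attribute and the whitened features. Their main results (Theorems 2 and 3) guarantee fairness by enforcing the constraint throughout a confidence region for $b$. With $n$ labels, that region has radius of order $\sqrt{d/n}$. The resulting predictor becomes useless once $d$ is much larger than $n\varepsilon$. Their work does not address how much of this loss is necessary.

### 1.1 Contributions

1. We give an algorithm with the same fairness guarantee and a radius of order $\sqrt{\log(1/\delta)/n}$ in every dimension (Theorem 1). The dimension enters its accuracy only through one explicit number, the *effective correlation*.
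2. We prove a matching converse for all learners (Theorem 2). It has the same effective correlation and a radius of the same order.
3. We deduce the exact high-dimensional frontier, the optimal order of the excess error, and the number of labels needed for free fairness (Corollaries 1–3). The frontier extends to noisy attributes and to the separation criterion (Section 4.2).
4. We show that, when $d$ is proportional to $n$, the original robust QCQP can lose almost all predictive power, and the bootstrap method of Shah et al. violates an active constraint with probability tending to one (Proposition 1).

Our fairness guarantee for independence holds for every Gaussian instance. The accuracy bounds assume that the attribute has variance at least $\sigma_0^2$ given the features and the target. The constants in both theorems depend only on $\sigma_0$.

## 2 Related Work

**Fairness with uncertain attributes.** Wang et al. (2020) and Celis et al. (2021) treat classification with noisy groups. Lin and Booth (2026) residualize features against an estimated attribute. Thomas et al. (2019) obtain high-confidence constraints through a held-out safety test. Hou and Zhang (2024) give distribution-free fair classifiers that are minimax optimal up to logarithmic factors.

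**Less conservative robust optimization.** It is known that an uncertainty set can be smaller than a confidence region. Gupta (2019) saves a factor $\sqrt d$ under a Bayesian notion of feasibility. Yabe and Maehara (2020) obtain a dimension-free frequentist radius, with an explicit constant, as $n\to\infty$ with $d$ fixed. Lam and Qian (2019) validate a path of candidate solutions on held-out data and prove asymptotic optimality within that path. Huang et al. (2024) apply shrinkage to estimated linear constraints. Our bounds are finite-sample, uniform in $d$, and optimal among all procedures.

**High-dimensional regression.** The formula for the effective correlation is a rewriting of the classical limiting risk of optimally tuned ridge regression (Tse and Hanly, 1999; Dicker, 2016; Dobriban and Wager, 2018). Dicker (2016) proves that ridge regression is asymptotically minimax over spheres, and our tuning rule is a variant of the moment estimator of Dicker (2014). Fairness calls for more than a risk bound. We control the error of the ridge estimate along an arbitrary data-dependent direction, at scale $n^{-1/2}$.

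The closest work is Shah et al. (2023). We use their model, their reduction to a QCQP, and their notion of free fairness.

## 3 Problem Formulation

Let the features $x\in\mathbb R^d$, the target $y$, and the sensitive attribute $e$ be centered and jointly Gaussian, with $d\ge2$. As in Shah et al., the law of $(x,y)$ and the variance of $e$ are known. After whitening, rotating and rescaling, we have $x=(x_1,x_\perp)\sim\mathcal N(0,I_d)$ and

$$
y=rx_1+\sqrt{1-r^2}\,z,\qquad e=\beta x_1+\kappa z+\langle w,x_\perp\rangle+\sigma\xi. \tag{1}
$$

Here $r\in(0,1)$ is known, and $z,\xi$ are standard normal, independent of each other and of $x$. Write $b=(\beta,w)$ and $\rho=\|w\|$. An *instance* is a choice of $(\beta,\kappa,w,\sigma)$ with $\beta^2+\kappa^2+\rho^2+\sigma^2=1$.

A Gaussian representation $u$ of $x$ is specified by its correlation vector $a=(t,a_\perp)$ with $x$, where $\|a\|\le1$. The predictor $\mathbb E[y\mid u]$ has mean squared error (MSE) $1-r^2t^2$. Its fairness loss for independence is $\operatorname{Corr}(u,e)^2=\langle a,b\rangle^2$. Fix $\varepsilon\in(0,1]$ and put $\eta=\sqrt\varepsilon$. Fair learning is then the QCQP (Shah et al., Theorem 1)

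$$
\max_{\|a\|\le1}t^2\quad\text{s.t.}\quad|\langle a,b\rangle|\le\eta. \tag{2}
$$

We call $a$ *fair* if it satisfies this constraint. The *oracle* knows $b$ and solves (2).

### 3.1 Uncertain sensitive attributes

A *learner* is a possibly randomized map from $n$ independent copies of $(x,y,e)$ to a vector $a$ in the unit ball.

**Definition 1 ($\delta$-fair learner).** A learner is $\delta$-fair if, at every instance, its output is fair with probability at least $1-\delta$.

Throughout, $\delta\in(0,1/2]$ and

$$
p=d-1,\qquad\gamma=p/n,\qquad L=\log(1/\delta),\qquad s=\sqrt{L/n},\qquad\omega^2=\rho^2+\sigma^2.
$$

We fix $\sigma_0\in(0,1)$. Unless stated otherwise, the positive constants $c,C,\delta_0$ and those implicit in $\asymp$ depend only on $\sigma_0$. The values of $c$ and $C$ may change between occurrences. We assume $n\ge CL$ and impose no relation between $n$ and $d$.

### 3.2 The robust QCQP

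Enforcing the constraint in (2) on a ball with center $b'=(\beta',w')$ and radius $\tau$ means requiring $|\langle a,b'\rangle|+\tau\|a\|\le\eta$. Projecting $a_\perp$ onto the span of $w'$ preserves feasibility and $t$. The optimal $t$ is therefore $V(\beta',\|w'\|;\tau)$, where

$$
V(\beta,\rho;\tau)=\max\Big\{t:\ t^2+v^2\le1,\ \ |\beta t+\rho v|+\tau\sqrt{t^2+v^2}\le\eta\Big\}. \tag{3}
$$

The oracle attains

$$
V(\beta,\rho;0)=\begin{cases}1,&|\beta|\le\eta,\\[1mm]\dfrac{\eta|\beta|+\rho\sqrt{\beta^2+\rho^2-\eta^2}}{\beta^2+\rho^2},&|\beta|>\eta.\end{cases}
$$

A large $\rho$ helps, because the direction $w$ can be used to cancel the correlation $\beta t$.

## 4 Theoretical Results

With finitely many labels, only part of $\rho$ is available for this cancellation.

**Definition 2 (Effective correlation).** Let $A=\rho^2+\gamma\omega^2$. Define $\rho_\gamma\ge0$ by

$$
\rho_\gamma^2=\frac{2\rho^4}{A+\sqrt{A^2-4\gamma\rho^4}},
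$$

with $\rho_\gamma=0$ when $\rho=0$.

The effective correlation tends to $\rho$ as $\gamma\to0$ and to $0$ as $\gamma\to\infty$. Our first result concerns the algorithm Ridge-QCQP of Section 5. It is proved in Appendix B.

**Theorem 1 (Robust QCQP with a dimension-free radius).** *Ridge-QCQP is $\delta$-fair. At every instance with $\sigma\ge\sigma_0$, with probability at least $1-\delta$, its output is fair and satisfies*

$$
t\ge V\big(\beta,\rho_\gamma;\,Cs\big).
$$

A learner could have a guess for $w$ built in, so a converse must allow the direction of $w$ to vary. Fix $(\beta,\kappa,\rho,\sigma)$, and let $\bar{\mathbb P}$ denote probability when $w$ is uniform on the sphere of radius $\rho$. A bound under $\bar{\mathbb P}$ holds for at least one $w$ on that sphere. It holds for every such $w$ if the learner is equivariant under orthogonal transformations of $x_\perp$. The following result is proved in Appendix C.

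**Theorem 2 (Matching converse).** *Let $\sigma\ge\sigma_0$.*

*(a) Every learner satisfies*

$$
\bar{\mathbb P}\big(a\text{ is fair and }|t|>V(\beta,\rho_\gamma+Cs;0)\big)\le\delta.
$$

*(b) If $\delta\le\delta_0$, every $\delta$-fair learner satisfies*

$$
\bar{\mathbb P}\big(|t|\le V(\beta,\rho_\gamma;\,cs)\big)\ge0.9.
$$

Uncertainty thus has two effects on the oracle problem. It moves the center from $(\beta,\rho)$ to $(\beta,\rho_\gamma)$, and it adds a radius of order $s$. Theorems 1 and 2(b) show that this description is tight, uniformly in $n,d,\varepsilon,\delta,\beta$ and $\rho$.

### 4.1 The price of missing sensitive attributes

The corollaries below are proved in Appendix D. They assume $\sigma\ge\sigma_0$.

**Corollary 1 (Exact frontier).** *Fix $(\beta,\kappa,\rho,\sigma)$ and $\varepsilon$. Let $n\to\infty$ with $d/n\to\gamma_*\in[0,\infty]$, $\delta\to0$ and $L=o(n)$. Put $t_*=V(\beta,\rho_{\gamma_*};0)$. With probability tending to one, Ridge-QCQP is fair and has $t\ge t_*-o(1)$. For every learner and every $\alpha>0$, the $\bar{\mathbb P}$-probability of a fair output with $|t|\ge t_*+\alpha$ tends to zero.*

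**Corollary 2 (Optimal excess error).** *Let $|\beta|>\eta$ and $\delta\le\delta_0$, and put*

$$
\Psi=r^2\left(\sqrt{\frac{\log(1/\delta)}n}+\min\Big\{\rho,\frac d{n\rho}\Big\}\right).
$$

*With probability at least $1-\delta$, the MSE of Ridge-QCQP exceeds that of the oracle by at most $C\Psi$. For every $\delta$-fair learner, the excess is at least $c\Psi$ with $\bar{\mathbb P}$-probability at least $0.9$. Here the constants depend only on $\sigma_0,\beta,\varepsilon$.*

In particular, for $\alpha$ below a small multiple of $\rho$, an excess MSE of $r^2\alpha$ takes $\Theta\big(L/\alpha^2+d/(\rho\alpha)\big)$ labels.

Shah et al. show that some instances admit *free fairness*, a guarantee with no loss in accuracy. We determine how many labels it takes.

**Corollary 3 (Free fairness in every dimension).** *Let $|\beta|<\eta$ and $\delta\le\delta_0$. If $n\ge CL/(\eta-|\beta|)^2$, Ridge-QCQP returns the oracle solution with probability at least $1-\delta$. If $n<cL/(\eta-|\beta|)^2$, no $\delta$-fair learner matches the oracle with $\bar{\mathbb P}$-probability above $0.1$.*

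### 4.2 Noisy attributes and separation

Suppose the labels carry independent $\mathcal N(0,\nu^2)$ noise, with $\nu$ known. Dividing them by $\sqrt{1+\nu^2}$ gives an instance of (1) with correlation vector $b/\sqrt{1+\nu^2}$ and tolerance $\varepsilon/(1+\nu^2)$. Theorems 1 and 2(a) therefore hold with $\sigma^2+\nu^2$ in place of $\sigma^2$ in Definition 2, and with $s\sqrt{1+\nu^2}$ in place of $s$.

For separation, we take the fairness loss to be the squared partial correlation of $u$ and $e$ given $y$. With $\psi=\operatorname{Corr}(e,y)$, the constraint is

$$
|\langle a,b\rangle-r\psi t|\le\eta\sqrt{(1-r^2t^2)(1-\psi^2)}. \tag{4}
$$

Let $W$ be the largest $t$ such that some $(t,v)$ in the unit disc satisfies (4) with $\langle a,b\rangle$ replaced by $\beta t+\rho_\gamma v$.

**Corollary 4 (Separation).** *There is a learner that, at every instance with $\sigma\ge\sigma_0$, satisfies (4) and $t\ge W-Cs/\eta$ with probability at least $1-\delta$. For every learner, the $\bar{\mathbb P}$-probability of satisfying (4) with $|t|>W+Cs/\eta$ is at most $\delta$.*

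## 5 Ridge-QCQP: An Optimal Algorithm

The algorithm uses a universal constant $C_1$ and a constant $C_2$ depending on $\sigma_0$. Both are chosen in Appendix B.

**Algorithm 1 (Ridge-QCQP).** The input is the labeled sample, together with $\varepsilon,\delta,\sigma_0$.

1. Set $\hat\beta=n^{-1}\sum_ie^{(i)}x_1^{(i)}$.
2. Let $m=n-2$. Using only the vectors $(x_1^{(i)})_i$ and $(y^{(i)})_i$, choose $U\in\mathbb R^{n\times m}$ with orthonormal columns orthogonal to both. Apply $U^\top$ to the matrix with rows $x_\perp^{(i)}$ to obtain $X\in\mathbb R^{m\times p}$, and to the vector of attributes to obtain $h\in\mathbb R^m$.
3. If $h=0$, set $\hat k=0$. Otherwise compute
$$
\hat R=\frac1m\left(\frac{\|X^\top h\|^2}{\|h\|^2}-p\right)_+.
$$
If $\hat R+C_1s(1+\sqrt\gamma)\le1-\sigma_0^2/2$, set $\hat k=\hat R/(1-\hat R)$. If this test fails, set $\hat k=0$.
4. Set $\hat\mu=\hat k\,(\hat kX^\top X+pI)^{-1}X^\top h$.
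5. Among vectors $a=(t,a_\perp)$ in the unit ball with $a_\perp\in\operatorname{span}(\hat\mu)$, return one maximizing $t$ subject to
$$
|\hat\beta t+\langle a_\perp,\hat\mu\rangle|+C_2s\|a\|\le\eta.
$$

The main computations are one ridge regression and a convex program in two variables. No data are held out.

When $d$ is proportional to $n$ and $\rho>0$, the error $w-\hat\mu$ has length of constant order. The ball in step 5 then misses $b$. The guarantee survives because this error is nearly orthogonal to every direction that can be computed from the data (Lemma 2). The same fact limits every other learner.

## 6 Comparison with Existing Methods

Shah et al. center their uncertainty set at $\hat b=n^{-1}\sum_ie^{(i)}x^{(i)}$. Proposition 3 of their arXiv version displays a radius of order $1/n$. Since $\mathbb E\|\hat b-b\|^2=(d+\|b\|^2)/n$, the correct order is $\sqrt{d/n}$. We therefore compare with any radius for which their ball covers $b$.

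Their Bootstrap-S method imposes the constraint in (2) at $\hat b$ and at the $S$ analogous estimates computed from resamples drawn with replacement. See Appendix E for the proof of the following result.

**Proposition 1 (Earlier methods in high dimension).** *Fix $(\beta,\kappa,\rho,\sigma)$ and $\varepsilon$, and let $d/n\to\gamma_*\in(0,\infty)$.*

*(a) On the event that a ball centered at $\hat b$ contains $b$, the robust QCQP on that ball has*

$$
|t|\le V\big(\beta,\sqrt{\rho^2+\gamma_*};\sqrt{\gamma_*}\big)+o_{\mathbb P}(1).
$$

*The value of $V$ here is at most $\sqrt{\varepsilon/\gamma_*}$. If $|\beta|>\eta$ and $\rho>0$, it falls below the oracle value by $\Omega(\sqrt{\gamma_*})$ as $\gamma_*\to0$.*

*(b) Let $|\beta|>\eta$, let $S$ be fixed, and let the resample size grow faster than $\log n$. Then Bootstrap-S is unfair with probability tending to one.*

Part (a) also bounds the programs in Theorems 2 and 3 of Shah et al., whose feasible sets are smaller.

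For example, take $\beta=0.4$, $\rho=0.6$, $\kappa=0$, $\varepsilon=0.01$ and $d/n\to1/2$. The formulas give the following limits for $t^2$, the retained fraction of explainable variance.

| Method | $t^2$ |
|---|---|
| Oracle | $0.81$ |
| Ridge-QCQP (optimal) | $0.71$ |
| Robust QCQP centered at $\hat b$ | at most $0.02$ |

## 7 Future Work

We have determined the center of the optimal program exactly, but its radius only up to a constant. We have not optimized the constants or evaluated the algorithm on data. The sharp radius and its behavior as $\sigma\to0$ remain open. Our proofs also rely on rotational invariance and on a known law of $(x,y)$, so non-Gaussian features and attributes that are not missing at random need further work.

# Appendix

We use the following standard facts (Boucheron et al., 2013; Davidson and Szarek, 2001). For matrices, $\|\cdot\|$ is the operator norm.

- **Gaussian concentration and the Poincaré inequality.** A $B$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb P(|f-\mathbb Ef|>Bx)\le2e^{-x^2/2}$ and $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.
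- **Singular values.** For an $N_1\times N_2$ standard Gaussian matrix with $N_1\ge N_2$, each of the bounds $s_{\min}\ge\sqrt{N_1}-\sqrt{N_2}-x$ and $s_{\max}\le\sqrt{N_1}+\sqrt{N_2}+x$ fails with probability at most $e^{-x^2/2}$.
- **Bernstein bounds.** We have $|\chi_N^2-N|\le2\sqrt{Nx}+2x$ with probability at least $1-2e^{-x}$. A centered sum of $N$ independent products of two jointly Gaussian unit-variance variables has $L^j$ norm at most $C(\sqrt{Nj}+j)$. Hence it is at most $C(\sqrt{NL}+L)$ in absolute value with probability at least $1-\delta$.

Replacing $\delta$ by a fixed fraction of $\delta$ changes $L$ by at most a constant factor. We use this in union bounds without further comment.

## A Auxiliary Lemmas

**Lemma 1 (Size of the effective correlation).** *For $\rho>0$, we have $\rho^4/A\le\rho_\gamma^2\le\min\{\rho^2,2\rho^4/A\}$. If $\sigma\ge\sigma_0$, then*

$$
\rho_\gamma\asymp\frac{\rho^2}{\sqrt{\rho^2+\gamma}},\qquad\rho-\rho_\gamma\asymp\frac{\rho\gamma}{\rho^2+\gamma}.
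$$

*Proof.* The number $\rho_\gamma^2$ is the smaller root of $\gamma q^2-Aq+\rho^4$. At $q=\rho^2$ this polynomial equals $-\gamma\rho^2\sigma^2\le0$, so its roots are real and $\rho_\gamma\le\rho$. The other two bounds follow from Definition 2.

If $\sigma\ge\sigma_0$, then $A\asymp\rho^2+\gamma$, which gives the first estimate. For the second, write the root equation as

$$
\rho^2(\rho^2-\rho_\gamma^2)=\gamma\rho_\gamma^2(\omega^2-\rho_\gamma^2),
$$

and use $\sigma_0^2\le\omega^2-\rho_\gamma^2\le1$ and $\rho\le\rho+\rho_\gamma\le2\rho$. ∎

The next three lemmas concern the regression model

$$
h=Xw+\sigma\xi\in\mathbb R^m,\qquad m\in\{n-2,n\}, \tag{5}
$$

where $X\in\mathbb R^{m\times p}$ and $\xi$ have independent standard normal entries, and $0<\omega\le1$. Put $R=\rho^2/\omega^2$, $k=\rho^2/\sigma^2$ and $K=2/\sigma_0^2$. For $k'\ge0$, define

$$
N_{k'}=(k'X^\top X+pI)^{-1},\qquad\mu_{k'}=k'N_{k'}X^\top h.
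$$

When $k\le K$, write $\mu=\mu_k$. If also $k>0$, put $\lambda=p/k$ and $M=(X^\top X+\lambda I)^{-1}=kN_k$, so that $\mu=MX^\top h$.

Dividing $h$ by $\omega$ divides $w,\mu_{k'}$ and $\rho_\gamma$ by $\omega$, and leaves $R,k,\hat R$ unchanged. It therefore suffices to prove the lemmas for $\omega=1$. In that case $R=\rho^2$, and $k\le K$ implies $\sigma\asymp1$ and $k\asymp\rho^2$.

Let $\mathcal G$ be the event that $p>m/4$ or $X^\top X\succeq(m/16)I$. It has probability at least $1-e^{-m/32}$. On $\mathcal G$, in either case,

$$
\|N_{k'}\|\le\frac C{k'm+p}\quad\text{for all }k'\in[0,K]. \tag{6}
$$

In particular, $\|M\|\le C/(m+p/\rho^2)$ on $\mathcal G$.

**Lemma 2 (Error along a data-dependent direction).** *Let $k\le K$, and let $w$ be uniform on the sphere of radius $\rho$. Let $q$, with $\|q\|\le1$, be any function of $(X,h)$ and independent randomness. Then $|\langle q,w-\mu\rangle|\le Cs$ with probability at least $1-\delta$.*

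*Proof.* We integrate by parts on the sphere and use a moment recursion from Stein's method (cf. Chatterjee, 2007).

The case $\rho=0$ is trivial. We may set $q=0$ outside $\mathcal G$, at a cost of $e^{-m/32}$ in probability. Define

$$
Z=\langle q,w-\mu\rangle,\qquad g=\sigma^2Mq,\qquad J=X^\top(h-Xw)/\sigma^2,\qquad P=I-ww^\top/\rho^2.
$$

Since $w-\mu=\sigma^2M(pw/\rho^2-J)$, we have $Z=Z_0+Z_1$, where

$$
Z_0=\frac{(p-1)\langle g,w\rangle}{\rho^2}-\langle Pg,J\rangle,\qquad Z_1=\frac{\langle g,w\rangle}{\rho^2}\big(1-\langle w,J\rangle\big).
$$

Condition on the data and the auxiliary randomness, which fixes $q,g,\mu$. The density of $w$ on the sphere is proportional to $\ell(w)=\exp(-\|h-Xw\|^2/(2\sigma^2))$, and $\nabla\log\ell=J$. The tangent field $Pg$ has spherical divergence $-(p-1)\langle g,w\rangle/\rho^2$. For smooth $\varphi$, the divergence theorem applied to $\varphi\ell Pg$ gives, conditionally,

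$$
\mathbb E[Z_0\varphi(w)]=\mathbb E\langle Pg,\nabla\varphi(w)\rangle.
$$

For $p=1$, both sides are zero.

Take $\varphi=Z^{2j-1}$ with $j=\lceil L\rceil\le m$. Its gradient is $(2j-1)Z^{2j-2}q$, and $\|g\|\le C/m$ by (6). Averaging over the data and applying Hölder's inequality yields

$$
\|Z\|_{L^{2j}}^2\le Cj/m+\|Z_1\|_{L^{2j}}\|Z\|_{L^{2j}}. \tag{7}
$$

All these moments are finite, since $\|\mu\|\le\|h\|/\sqrt\lambda$.

The variable $\langle w,J\rangle=\langle Xw,\xi\rangle/\sigma$ has $L^{2j}$ norm at most $C\rho\sqrt{mj}$. Hence (6) gives

$$
\|Z_1\|_{L^{2j}}\le\frac C{m\rho+p/\rho}+C\sqrt{j/m}\le C\sqrt{j/m},
$$

where we used $m\rho+p/\rho\ge2\sqrt{mp}$. By (7), $\|Z\|_{L^{2j}}\le C\sqrt{j/m}$. Markov's inequality completes the proof. ∎

**Lemma 3 (Length of the ridge estimate).** *Let $k\le K$. For every fixed $w$, we have $\big|\|\mu\|-\rho_\gamma\big|\le Cs$ with probability at least $1-\delta$.*

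*Proof.* Assume $\rho>0$. Put $H=MX^\top X=I-\lambda M$, $F=p^{-1}\operatorname{tr}H$ and $\bar\gamma=p/m$. Then $\operatorname{tr}M=k(1-F)\le k$.

**The second moment.** We have $\mu=Hw+\sigma MX^\top\xi$, and $\mathbb EH^2$ is a multiple of the identity. Therefore

$$
\mathbb E\|\mu\|^2=\frac{\rho^2}p\,\mathbb E\operatorname{tr}(H^2+\lambda MH)=\rho^2\,\mathbb EF.
$$

For $\theta>0$, define

$$
Q_\theta(f)=k(1-\theta f)(1-f)-\theta f\quad\text{on}\quad I_\theta=[0,\min\{1,1/\theta\}].
$$

This quadratic changes sign on $I_\theta$, and on that interval

$$
-Q_\theta'\ge\theta+k(1-\theta)_+\ge c(\theta+k). \tag{8}
$$

Its zero in $I_\theta$ is $f_\theta=\rho_\theta^2/\rho^2$, by the root equation in Lemma 1. Also $F\in I_{\bar\gamma}$, because $0\preceq H\preceq I$ and $H$ has rank at most $m$.

Gaussian integration by parts in $\operatorname{tr}H=\sum_{i,j}X_{ij}(XM)_{ij}$ gives

$$
\mathbb E\operatorname{tr}H=\mathbb E\big[(m-\operatorname{tr}H)\operatorname{tr}M-\|XM\|_F^2\big].
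$$

Equivalently, $m\,\mathbb EQ_{\bar\gamma}(F)=\mathbb E\|XM\|_F^2$. The right side lies in $[0,k]$, since $\|XM\|_F^2\le\operatorname{tr}M$.

Next, $\nabla_XF=(2\lambda/p)XM^2$ has squared Frobenius norm at most $(4\lambda^2/p^2)\operatorname{tr}M^3\le4k/p^2$. The Poincaré inequality gives $\operatorname{Var}F\le4k/p^2$. Thus

$$
|Q_{\bar\gamma}(\mathbb EF)|=\big|\mathbb EQ_{\bar\gamma}(F)-k\bar\gamma\operatorname{Var}F\big|\le Ck/m.
$$

By (8), $|\mathbb EF-f_{\bar\gamma}|\le C/m$. Moreover, $f_{\bar\gamma}\in I_\gamma$ and $|Q_\gamma(f_{\bar\gamma})|\le C(\bar\gamma-\gamma)\le C\gamma/n$. So (8) also gives $|f_{\bar\gamma}-f_\gamma|\le C/n$. We conclude that

$$
\big|\mathbb E\|\mu\|^2-\rho_\gamma^2\big|\le C/n. \tag{9}
$$

**Concentration.** The set $\mathcal G'=\mathcal G\cap\{\|h\|\le2\sqrt m\}$ has probability at least $1-Ce^{-cm}$. On it,

$$
\|MX^\top\|\le\|M\|^{1/2}\le C/\sqrt m,\qquad\|\mu\|\le C,\qquad\|h-X\mu\|\le\|h\|\le2\sqrt m.
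$$

For two points $(X,\xi),(X',\xi')$ of $\mathcal G'$, the normal equations give

$$
\mu-\mu'=MX^\top\big[(X-X')(w-\mu')+\sigma(\xi-\xi')\big]+M(X-X')^\top(h'-X'\mu').
$$

Hence $\|\mu\|$ is bounded and $C/\sqrt m$-Lipschitz on $\mathcal G'$. Extend it to a nonnegative function $Y$ of $(X,\xi)$ on the whole space, with the same bound and Lipschitz constant.

Given $X$, the centered Gaussian vector $\sigma MX^\top\xi$ has total variance at most $\sigma^2\operatorname{tr}M\le1$. Thus $\mathbb E\|\mu\|^4\le C$, and Cauchy–Schwarz gives $|\mathbb EY^2-\mathbb E\|\mu\|^2|\le Ce^{-cm}$. Together with (9) and $\operatorname{Var}Y\le C/m$, this yields $|(\mathbb EY)^2-\rho_\gamma^2|\le C/n$. Therefore $|\mathbb EY-\rho_\gamma|\le C/\sqrt n$. Gaussian concentration for $Y$ completes the proof. ∎

**Lemma 4 (Tuning).** *For every fixed $w$, the following hold together with probability at least $1-\delta$.*

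*(a) $|\hat R-R|\le C_1s(1+\sqrt\gamma)$, where $C_1$ is universal.*

*(b) If $R,\hat R\le1-\sigma_0^2/2$ and $\hat k=\hat R/(1-\hat R)$, then $\|\mu_{\hat k}-\mu\|\le Cs$.*

*Proof.* Given $h$, the rows of $X$ are independent with laws $\mathcal N(h_iw,I-ww^\top)$. Thus $X^\top h/\|h\|=\|h\|w+G$, where $G\sim\mathcal N(0,I-ww^\top)$ is independent of $h$. With probability at least $1-\delta$, the event $\mathcal G$ holds and

$$
\big|\|h\|^2-m\big|\le C\sqrt{mL},\qquad|\langle w,G\rangle|\le C\rho\sqrt L,\qquad\big|\|G\|^2-p\big|\le C(\sqrt{pL}+L).
$$

Put $B=\rho+\sqrt\gamma+s$. Expanding the squared norm of $\|h\|w+G$ gives

$$
|\hat R-R|\le CsB,\qquad\|X^\top h\|\le CmB,
$$

with universal constants. This proves (a).

In (b), we have $k,\hat k\le K$ and $|\hat k-k|\le CsB$. If $s^2\le\rho^2+\gamma$, we use the identity

$$
\mu_k-\mu_{\hat k}=(k-\hat k)\,pN_kN_{\hat k}X^\top h.
$$

By (6) and $p\|N_{\hat k}\|\le1$, its norm is at most $CsB^2/(\rho^2+\gamma)\le Cs$. If $s^2>\rho^2+\gamma$, then (6) bounds each of $\|\mu_k\|$ and $\|\mu_{\hat k}\|$ by $CB\le Cs$. ∎

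## B Proof of Theorem 1: Robust QCQP with a dimension-free radius

The matrix $U$ depends only on the samples of $(x_1,z)$, and $U^\top$ annihilates both sample vectors. Thus $(X,h)$ follows model (5) with $m=n-2$. Let $q=\hat\mu/\|\hat\mu\|$, with $q=0$ if $\hat\mu=0$.

We claim that, with probability at least $1-\delta$,

$$
|\hat\beta-\beta|\le Cs,\qquad|\langle q,w-\hat\mu\rangle|\le Cs, \tag{10}
$$

and, when $\sigma\ge\sigma_0$, also

$$
\big|\|\hat\mu\|-\rho_\gamma\big|\le Cs. \tag{11}
$$

The bound on $\hat\beta$ is a Bernstein bound. If $\omega=0$, then $\hat\mu=0$ and the rest is trivial. Otherwise apply Lemma 4 at level $\delta/4$, which fixes $C_1$, and work on its event.

**Instances with $R>1-\sigma_0^2/2$.** By Lemma 4(a), the test in step 3 fails. So $q=0$ and (10) holds. These instances have $\sigma<\sigma_0$, because $R\le1-\sigma^2$.

**Instances with $R\le1-\sigma_0^2/2$.** Here $k\le K$. For an orthogonal matrix $O$, replacing $(X,w)$ by $(XO^\top,Ow)$ leaves $h$ unchanged and replaces $(q,\mu)$ by $(Oq,O\mu)$. Hence the law of $\langle q,w-\mu\rangle$ is the same for all $w$ of norm $\rho$. Lemma 2 therefore applies to this $q$ at each fixed $w$.

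If the test passes, Lemmas 2, 3 and 4(b) give (10) and (11). If it fails, then $q=0$ and (10) holds. If it fails and $\sigma\ge\sigma_0$, then $R\le1-\sigma_0^2$, so $2C_1s(1+\sqrt\gamma)>\sigma_0^2/2$. Since $n\ge CL$, this forces $s\sqrt\gamma\ge c$. Lemma 1 then gives $\rho_\gamma\le C/\sqrt\gamma\le Cs$, which is (11). The claim follows.

**Fairness.** Every vector considered in step 5 has $a_\perp$ parallel to $q$. By (10), for a suitable $C_2$, all such vectors satisfy

$$
\big|\langle a,b\rangle-\hat\beta t-\langle a_\perp,\hat\mu\rangle\big|\le C_2s\|a\|.
$$

Thus the output is fair.

**Accuracy.** The output has $t=V(\hat\beta,\|\hat\mu\|;C_2s)$. By (10) and (11), the point $(\hat\beta,\|\hat\mu\|)$ is within $Cs$ of $(\beta,\rho_\gamma)$. The triangle inequality in (3) gives $t\ge V(\beta,\rho_\gamma;(C_2+C)s)$. ∎

## C Proof of Theorem 2: Matching converse

In this section, $X$ is the $n\times p$ matrix with rows $x_\perp^{(i)}$, and $h_i=e^{(i)}-\beta x_1^{(i)}-\kappa z^{(i)}$. This is model (5) with $m=n$ and $k\le K$. For fixed $\beta$ and $\kappa$, the learner is a function of $(X,h)$ and of independent randomness, which includes the samples of $(x_1,z)$.

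### C.1 Proof of part (a)

Apply Lemma 2 to the direction of $a_\perp$, and apply Lemma 3. With $\bar{\mathbb P}$-probability at least $1-\delta$,

$$
|\langle a_\perp,w\rangle|\le\|a_\perp\|(\rho_\gamma+Cs). \tag{12}
$$

Put $v=\langle a_\perp,w\rangle/(\rho_\gamma+Cs)$, so that $t^2+v^2\le1$. If $a$ is fair, then $\pm(t,v)$ is feasible for $V(\beta,\rho_\gamma+Cs;0)$. ∎

### C.2 A fair learner must leave a margin

**Lemma 5 (Necessary margin).** *There is $c_0>0$ such that the following holds with $\Delta=c_0s$. Suppose the data follow (1) with $\sigma^2\ge\sigma_0^2/2$ and with the relaxed normalization $\big|\|b\|^2+\kappa^2+\sigma^2-1\big|\le\Delta$. Then, for every fixed unit vector $o\in\mathbb R^p$, every $\delta$-fair learner satisfies*

$$
\mathbb P\big(|\langle a,b\rangle|+\Delta|t|+\Delta|\langle a_\perp,o\rangle|>\eta\big)\le4\delta^{1/4}.
$$

*Proof.* Consider the four vectors $b'=(\beta\pm\Delta,\,w\pm\Delta o)$, and set $\sigma'^2=1-\|b'\|^2-\kappa^2$. Then $|\sigma'^2-\sigma^2|\le C\Delta$. For small $c_0$, each choice is an instance with $\sigma'^2\ge\sigma_0^2/4$. Let $\mathbb P'$ be its law.

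For one sample, a Gaussian integral gives

$$
\mathbb E'\Big[\Big(\frac{d\mathbb P}{d\mathbb P'}\Big)^2\Big]=\left(1-\frac{(\sigma^2-\sigma'^2)^2+2\sigma^2\|b-b'\|^2}{\sigma'^4}\right)^{-1/2}\le e^{C\Delta^2}.
$$

For $n$ samples, this second moment is at most $e^{Cc_0^2L}\le\delta^{-1/2}$ when $c_0$ is small. The event $|\langle a,b'\rangle|>\eta$ has $\mathbb P'$-probability at most $\delta$. By Cauchy–Schwarz, its $\mathbb P$-probability is at most $\delta^{1/4}$. The event in the lemma is the union of these four events. ∎

### C.3 Proof of part (b)

It suffices to find, with $\bar{\mathbb P}$-probability at least $0.9$, a number $v$ such that

$$
|v|\le\|a_\perp\|,\qquad|\beta t+\rho_\gamma v|+cs(|t|+|v|)\le\eta. \tag{13}
$$

We choose small constants $c_1\le1$, then $c_2$, and finally $\delta_0$. Decreasing $\delta_0$ makes $n^{-1/2}=s/\sqrt L$ an arbitrarily small multiple of $s$.

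**Case 1: $\rho^2>c_1\gamma$.** Lemma 1 gives $\rho_\gamma\ge\rho\sqrt{c_1/2}$. Use (12) at the fixed level $0.01$, and set

$$
v=\frac{\langle a_\perp,w\rangle}{\rho_\gamma+C/\sqrt n},\qquad o=w/\rho.
$$

With probability at least $0.99$,

$$
|v|\le\|a_\perp\|,\qquad|\langle a_\perp,o\rangle|\ge\sqrt{c_1/2}\,|v|,\qquad|\beta t+\rho_\gamma v|\le|\langle a,b\rangle|+C|v|/\sqrt n.
$$

Apply Lemma 5 for each $w$. Outside a further event of probability at most $4\delta^{1/4}$,

$$
|\beta t+\rho_\gamma v|+\Delta|t|+\big(\Delta\sqrt{c_1/2}-C/\sqrt n\big)|v|\le\eta.
$$

For small $\delta_0$, this proves (13).

**Case 2: $\rho^2\le c_1\gamma$.** Here a perturbation of $w$ of length $s$ changes $\rho_\gamma$ too little. We instead compare mixtures over $w$, as in lower bounds for signal detection (Ingster et al., 2010).

Put $c_3=\sigma_0^2/2$. For $0\le R'\le(1+c_3)R$, let $\mathbb G_{R'}$ be the law under which $w\sim\mathcal N(0,\omega^2R'I/p)$ and the data follow (1) with the same $\beta,\kappa$ and with noise variance

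$$
\sigma'^2=\omega^2(1-R')\ge\sigma^2-c_3\rho^2\ge\sigma_0^2/2.
$$

Under this law, the posterior of $w$ is Gaussian, with mean and covariance

$$
\mu(R')=\mu_{R'/(1-R')},\qquad\Sigma(R')=\Big(\frac{X^\top X}{\sigma'^2}+\frac p{\omega^2R'}I\Big)^{-1}.
$$

Both are zero when $R'=0$. Note that $\mu(R)=\mu$.

*Step 1: A constraint on the posterior.* Under $\mathbb G_{R'}$, with probability at least $1-2\delta$,

$$
\big|\|w\|^2-\omega^2R'\big|\le4\rho^2\big(s/\sqrt\gamma+s^2/\gamma\big)\le8\sqrt{c_1}\,s\le\Delta,
$$

provided $c_1$ is small. Lemma 5, applied given $w$, yields

$$
\mathbb G_{R'}\big(|\langle a,b\rangle|+\Delta|t|>\eta\big)\le6\delta^{1/4}. \tag{14}
$$

Consider the following event, which depends only on the data and the output:

$$
\mathcal A_{R'}=\Big\{|\beta t+\langle a_\perp,\mu(R')\rangle|+\Delta|t|+\tfrac14\sqrt{L\,a_\perp^\top\Sigma(R')a_\perp}>\eta\Big\}.
$$

On $\mathcal A_{R'}$, the event in (14) has posterior probability at least $\Phi(-\sqrt L/4)$, where $\Phi$ is the standard normal distribution function. For small $\delta_0$ this is at least $\delta^{1/16}$, and so

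$$
\mathbb G_{R'}(\mathcal A_{R'})\le6\delta^{3/16}\le\delta^{1/8}. \tag{15}
$$

*Step 2: Transfer to $\bar{\mathbb P}$.* All divergences in this step are between laws of the data. Put $E=XX^\top/p-I_n$. Under $\mathbb G_{R'}$ and given $X$, the vector $h$ is centered Gaussian with covariance $\omega^2(I+R'E)\succeq(\sigma_0^2/2)I$.

The symmetrized Kullback–Leibler divergence between centered Gaussians with covariances $S_1,S_2$ is $\frac12\operatorname{tr}[(S_1-S_2)S_2^{-1}(S_1-S_2)S_1^{-1}]$. Since $\mathbb E\|E\|_F^2=n(n+1)/p$, we get

$$
\mathrm{KL}(\mathbb G_R\,\|\,\mathbb G_{R'})\le Cn(R-R')^2/\gamma.
$$

Set $\zeta=c_2s\sqrt\gamma$. If $|R-R'|\le\zeta/c_3$, this divergence is at most $Cc_2^2L$. The data-processing inequality and (15) give

$$
\mathbb G_R(\mathcal A_{R'})\le\frac{Cc_2^2L+\log2}{L/8}\le0.01
$$

for small $c_2$ and $\delta_0$.

To compare $\mathbb G_R$ with $\bar{\mathbb P}$, couple the Gaussian vector $w_G$ with the vector of length $\rho$ in the same direction. By convexity,

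$$
\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb G_R)\le\frac{n\,\mathbb E(\|w_G\|-\rho)^2}{2\sigma^2}\le\frac{n\rho^2}{p\sigma^2}\le\frac{c_1}{\sigma_0^2}.
$$

For small $c_1$, Pinsker's inequality bounds the total variation distance by $0.01$. Thus, for each $R'\in[0,(1+c_3)R]$ with $|R-R'|\le\zeta/c_3$,

$$
\bar{\mathbb P}(\mathcal A_{R'})\le0.02. \tag{16}
$$

*Step 3: The subcase $\zeta>c_3R$.* Take $R'=0$ in (16). Outside $\mathcal A_0$ we have $|\beta t|+\Delta|t|\le\eta$. This is (13) with $v=0$.

*Step 4: The subcase $\zeta\le c_3R$.* Take $R_\pm=R\pm\zeta$. By (16), the singular value bounds, and Lemma 3 at level $0.01$, the following hold with $\bar{\mathbb P}$-probability at least $0.9$: neither $\mathcal A_{R_+}$ nor $\mathcal A_{R_-}$ occurs, and

$$
\|E\|\le C(\gamma^{-1/2}+\gamma^{-1}),\qquad\big|\|\mu\|-\rho_\gamma\big|\le C/\sqrt n.
$$

We work on this event. The constants $c,C$ in (17)–(19) do not depend on $c_2$.

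Lemma 1 gives $\rho_\gamma\asymp\rho^2/\sqrt\gamma\asymp R/\sqrt\gamma$, and $R/\sqrt\gamma\ge c_2s$. For small $\delta_0$, it follows that

$$
\rho_\gamma/2\le\|\mu\|\le2\rho_\gamma,\qquad(\zeta/R)\|\mu\|\ge c\,c_2s. \tag{17}
$$

Since $\rho^2\le\min\{1,\gamma\}$, we have $\|X\|^2\le p(1+\|E\|)\le Cp/\rho^2$. As $R_\pm\ge R/2$, this gives $\Sigma(R_\pm)\succeq c\rho^2I/p$. Hence

$$
\tfrac14\sqrt{L\,a_\perp^\top\Sigma(R_\pm)a_\perp}\ge c\,\|a_\perp\|\,s\rho/\sqrt\gamma. \tag{18}
$$

Next, $\mu(R')=(R'/p)X^\top(I+R'E)^{-1}h$. In the basis of right singular vectors of $X$, each coordinate of $\mu(R')$ is the corresponding coordinate of $\mu$ multiplied by

$$
\frac{R'}R\cdot\frac{1+R\theta}{1+R'\theta},
$$

where $\theta\ge-1$ is an eigenvalue of $E$. Because $1+R_\pm\theta\ge1-R_\pm\ge\sigma_0^2/2$,

$$
\big\|\mu(R_\pm)-(1\pm\zeta/R)\mu\big\|\le C\zeta\|E\|\|\mu\|\le Cc_2\frac{s\rho}{\sqrt\gamma}\Big(\rho+\frac\rho{\sqrt\gamma}\Big)\le Cc_2\frac{s\rho}{\sqrt\gamma}. \tag{19}
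$$

For small $c_2$, the term in (18) exceeds $\|a_\perp\|$ times the error in (19). Put $v=\langle a_\perp,\mu\rangle/\|\mu\|$. Since neither $\mathcal A_{R_+}$ nor $\mathcal A_{R_-}$ occurs,

$$
\big|\beta t+(1\pm\zeta/R)\|\mu\|v\big|+\Delta|t|\le\eta
$$

for both signs. Taking the larger left side and using (17) gives

$$
|\beta t+\rho_\gamma v|+\Delta|t|+\big(c\,c_2s-C/\sqrt n\big)|v|\le\eta.
$$

For small $\delta_0$, this is (13). ∎

## D Proofs of Corollaries 1–4

Suppose the center and the radius in (3) change by a total of $D$. Scaling a feasible point by $\eta/(\eta+D)$ restores feasibility. Thus $V$ changes by at most $D/\eta$.

**Corollary 1.** This follows from Theorems 1 and 2(a), the continuity just shown, and $s\to0$.

**Corollary 2.** By symmetry, take $\beta>\eta$. For $\beta'>\eta$ and $\rho'\ge0$, put $T(\beta',\rho')=V(\beta',\rho';0)$. Then $T=\cos\phi$, where $\phi\in(0,\pi/2)$ solves $\beta'\cos\phi-\rho'\sin\phi=\eta$. Implicit differentiation gives

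$$
\frac{\partial T}{\partial\rho'}=\frac{\sin^2\phi}{\beta'\sin\phi+\rho'\cos\phi},\qquad-\frac{\partial T}{\partial\beta'}=\frac{\sin\phi\cos\phi}{\beta'\sin\phi+\rho'\cos\phi}. \tag{20}
$$

On $[\beta,2]\times[0,1]$ we have $\cos\phi\ge\eta/2$ and $\sin\phi\ge(\beta-\eta)/3$. Both quantities in (20) therefore lie between positive constants depending on $\beta$ and $\eta$.

Any $t\ge0$ that is feasible for $V(\beta,\rho';\tau)$ satisfies $(\beta+\tau)t-\rho'\sqrt{1-t^2}\le\eta$. Hence

$$
T(\beta,\rho')-\tau/\eta\le V(\beta,\rho';\tau)\le T(\beta+\tau,\rho'). \tag{21}
$$

For $\tau\le1$, it follows that

$$
T(\beta,\rho)-V(\beta,\rho_\gamma;\tau)\asymp\tau+\rho-\rho_\gamma.
$$

The difference of the squares has the same order, because $T(\beta,\rho)\ge\eta$. Lemma 1 gives $\rho-\rho_\gamma\asymp\min\{\rho,d/(n\rho)\}$. Now apply Theorems 1 and 2(b).

**Corollary 3.** By (3), $V(\beta,\rho_\gamma;\tau)=1$ if and only if $|\beta|+\tau\le\eta$. Apply Theorems 1 and 2(b).

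**Corollary 4.** On the unit disc, define

$$
\Gamma(t,v)=|(\beta-r\psi)t+\rho_\gamma v|-\eta\sqrt{(1-r^2t^2)(1-\psi^2)}.
$$

This function is even and convex. Since $1-\psi^2\ge\sigma^2$, we have $\Gamma(0,0)\le-\eta\sigma_0$. Scaling toward the origin shows that replacing the constraint $\Gamma\le0$ by $\Gamma\le\pm\tau$ changes the largest feasible $t$ by at most $\tau/(\eta\sigma_0)$. Here an infeasible problem is given the value $0$.

For the learner, estimate $\psi$ by the sample mean of $ey$, clipped to absolute value at most $\sqrt{1-\sigma_0^2}$. Form $\hat\Gamma$ from this estimate, $\hat\beta$ and $\|\hat\mu\|$, and let $q$ be as in Appendix B. By (10), (11) and a Bernstein bound, the following holds with probability at least $1-\delta$, for a constant $C'$. Uniformly on the disc, both $\hat\Gamma$ and the difference of the two sides of (4) at $a=(t,vq)$ are within $C's$ of $\Gamma$.

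Maximize $t$ subject to $\hat\Gamma\le-2C's$, and return $a=0$ if this is infeasible. The output satisfies (4). Every point with $\Gamma\le-3C's$ is feasible, so $t\ge W-Cs/\eta$.

For the converse, define $v$ as in Appendix C.1. On the event (12), constraint (4) implies $\Gamma(t,v)\le Cs$. Hence $|t|\le W+Cs/\eta$. ∎

## E Proof of Proposition 1: Earlier methods in high dimension

Let $\mathbf e$ be the vector of observed attributes. Conditioning on it gives

$$
\hat b=\frac{\|\mathbf e\|^2}n\,b+\frac{\|\mathbf e\|}n\,G,\qquad G\sim\mathcal N(0,I_d-bb^\top),
$$

with $G$ independent of $\mathbf e$. Write $\hat b=(\hat\beta,\hat w)$. Then, in probability,

$$
\hat\beta\to\beta,\qquad\|\hat w\|^2\to\rho^2+\gamma_*,\qquad\|\hat b-b\|^2\to\gamma_*.
$$

**Part (a).** A covering ball has radius at least $\|\hat b-b\|$. The displayed bound follows because $V$ is continuous and nonincreasing in the radius. The inequality $V(\cdot,\cdot;\tau)\le\eta/\tau$ is immediate from (3). The last claim follows from (20) and (21), since $\sqrt{\rho^2+\gamma_*}-\rho\le\gamma_*/(2\rho)$.

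**Part (b).** Let $a_0$ solve (2) with $\hat b$ in place of $b$, with nonnegative first coordinate. That coordinate converges in probability to $V(\beta,\sqrt{\rho^2+\gamma_*};0)$.

Let $n'$ be the resample size and $\mathbf X$ the $n\times d$ feature matrix. Given the data, each resampled estimate of $\langle a_0,b\rangle$ has mean $\langle a_0,\hat b\rangle$ and variance at most

$$
\frac{\max_i(e^{(i)})^2\,\|\mathbf X\|^2}{nn'}=O_{\mathbb P}\Big(\frac{\log n}{n'}\Big)=o_{\mathbb P}(1).
$$

Since $S$ is fixed, some multiple $(1-o_{\mathbb P}(1))a_0$ satisfies all the bootstrap constraints. The bootstrap solution therefore has

$$
|t|\ge V\big(\beta,\sqrt{\rho^2+\gamma_*};0\big)-o_{\mathbb P}(1).
$$

By (20), this limit is strictly larger than the oracle value $V(\beta,\rho;0)$. No fair vector exceeds the oracle value, so the solution is unfair with probability tending to one. ∎
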